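\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\Ai{{\rm Ai}}
\def\sgn{{\rm sgn}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\t{\tau}
\def\vp{\varpi}
\def\pa{\partial}
\def\la{\langle}
\def\ra{\rangle}
\def\T{{\sf T}}
\newcommand{\Rem}{\vspace{3mm}\noindent{\bf Remark.} }
\newcommand{\Prf}{\vspace{3mm}\noindent{\bf Proof.} }

\begin{document}
\title{Painlev\'e representation for the fluctuations of\\
the polynuclear growth droplet in a half space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limiting height fluctuations of the polynuclear growth droplet
near the wall of a half space. Fix any value of the boundary parameter and
finitely many distinct positions off the wall. We prove that the square of the
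joint distribution function equals a finite determinant times the distribution
function of the ordinary Airy process at these positions and their mirror
images. Both factors are determined by a coupled Painlev\'e II system and its
linear problem. For one position this gives closed formulas for the largest
eigenvalue of the orthogonal and symplectic to unitary transition ensembles at
the soft edge, extending the formulas of Tracy and Widom for the GOE and GSE.

\vspace{3mm}\noindent
[Keywords: polynuclear growth; KPZ universality class; half-space Airy process;
transition ensembles; Painlev\'e equations]
\end{abstract}

\section{Introduction}
Growing interfaces are among the few systems far from equilibrium whose
universal fluctuations can be computed exactly. In one dimension the main
example is the Kardar-Parisi-Zhang (KPZ) class \cite{KPZ}, and the polynuclear
growth (PNG) model is one of its solvable members. The height of the PNG droplet
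on the whole line follows the GUE Tracy-Widom distribution \cite{PS00}, and its
profile converges to the Airy process \cite{PS02,Jo}.

The Tracy-Widom distributions owe much of their usefulness to a differential
equation. Let $q''=sq+2q^3$ with $q(s)\sim\Ai(s)$ as $s\to\infty$. Then
\cite{TW94,TW96}, with the GSE scaled as in \cite{BR},
\begin{equation}
\label{TW}
 F_{\rm GUE}=e^{-\int_s^\infty(x-s)q^2dx},\quad
 F_{\rm GOE}=e^{-\frac12\int_s^\infty q}\,F_{\rm GUE}^{1/2},\quad
 F_{\rm GSE}=\cosh\Bigl(\frac12\int_s^\infty q\Bigr)F_{\rm GUE}^{1/2}.
\end{equation}
The last two describe the droplet in a half space, observed at the wall, when
the source there is critical and subcritical respectively. Baik and Rains
\cite{BR} expressed the crossover between them through the Lax pair of the same
equation.

Sasamoto and Imamura \cite{SI} found that off the wall the fluctuations are those
of the orthogonal and symplectic to unitary transition ensembles of \cite{FNH}.
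They pointed out that, in contrast to (\ref{TW}), no Painlev\'e representation
was at hand for these laws. The half-space theory has since grown considerably.
It now includes a boundary parameter $\vp$ \cite{BBCS,BBNV}, line ensembles
\cite{DY,DSY}, general initial data \cite{Zh,CZ} and a space-time limit
\cite{DZ,Ch}. Off the wall the distributions in these works are Fredholm
Pfaffians, and the lack of a Painlev\'e expression is noted again in
\cite[Section 1.1]{DY}.

In this article we obtain such a representation for the droplet. It holds for
every $\vp\in(-\infty,\infty]$ and for any finite number of distinct positions
off the wall, and it covers the lower layers of the multi-layer model too.
For the height at one scaled position $\t>0$ it reads as follows. Let $q_\pm$
solve
\begin{equation}
\label{sys1}
\begin{aligned}
 q_+''+2\t q_+'&=sq_++4q_+^2q_--4\t\rho_+q_-, &
 \rho_+&=\textstyle\int_s^\infty q_+^2,\\
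 q_-''-2\t q_-'&=sq_-+4q_-^2q_++4\t\rho_-q_+, &
 \rho_-&=\textstyle\int_s^\infty q_-^2-(8\pi\t)^{-1/2},
\end{aligned}
\end{equation}
with $q_\pm\sim e^{\mp(\t s+2\t^3/3)}\Ai(s+\t^2)$ as $s\to\infty$. Consider
\begin{equation}
\label{spin}
 \alpha'=\tfrac12q_-\beta,\qquad \beta'=q_+\alpha .
\end{equation}
The symplectic-unitary distribution function is
$\alpha\exp(-\int_s^\infty(x-s)q_+q_-dx)$, where $(\alpha,\beta)\to(1,0)$ at
$+\infty$. The orthogonal-unitary one is
$\beta\exp(-\int_s^\infty(x-s)q_+q_-dx)$, where
$(\alpha,\beta)\to(\frac12,1)$.

The reason is a method of images. Squaring the Pfaffian unfolds the half line,
so that $m$ positions become $2m$ symmetric positions for the ordinary Airy
process. We show that the wall survives only as a perturbation of rank at most
$2m+1$, and we compute its determinant.

Several ingredients are known. Differential equations for the Airy process on
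the whole line are due to Tracy and Widom \cite{TW03} and to Adler and van
Moerbeke \cite{AvM}; the Riemann-Hilbert problem is in \cite{BC}. Our nonlinear
system is a mirror-symmetric version of the one in \cite{TW03}. What is new is
that it governs the half space. The comparison of a Pfaffian with a determinant
through a finite rank perturbation goes back to \cite{TW96}. It was extended to
lower eigenvalues in \cite{Di}, and to other Hankel composition kernels of GOE
and GSE type in \cite{Kr,BJ}. The use of Brownian motion with obstacles follows
\cite{CQR}, and a half-space kernel built from hitting probabilities appears in
\cite{Zh}.

The article is organized as follows. Section \ref{model} recalls the model and
its limit. Section \ref{scalar} reduces the Pfaffian to a scalar determinant,
and section \ref{painleve} derives the differential equations. The main theorem
is proved in section \ref{source}, and its analogue without source in section
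\ref{nosource}. Section \ref{single} treats a single position. The last two
sections contain discussions and the conclusion.

\section{Model}
\label{model}
In the PNG droplet on $r\geq0$, islands of unit height nucleate on top of the
droplet at rate two per unit length, spread with unit speed and merge on
contact. Additional nucleations occur at the origin at rate $\gamma$. In the
multi-layer version each merging starts an island in the layer below \cite{SI}.
The layers are scaled as $t^{-1/3}(h_k(t^{2/3}\t,t)-2t)$, with
$\gamma=1-\vp t^{-1/3}$. A fixed $\gamma<1$ corresponds to $\vp=\infty$.
As in \cite{SI}, we call $\vp=0$ the orthogonal case and $\vp=\infty$ the
symplectic case.

Limit theorems for this model and its discrete versions are found in
\cite{SI,BBCS,BBNV,DY,Ch}. Our results concern only the limit
$H_1(\t)\geq H_2(\t)\geq\cdots$. By definition, $H_k(\t)+\t^2$ is the
half-space Airy line ensemble with parameter $\vp$ of \cite{DY,DSY}.

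Let $\Gamma_c$ consist of the two rays from $c$ at angles $\pm\pi/3$, oriented
upwards. Put $E_t(\zeta;x)=e^{\zeta^3/3-t\zeta^2-x\zeta}$ and
\begin{equation}
 \phi_t(x)=\int_{\Gamma_c}\frac{d\zeta}{2\pi i}E_t(\zeta;x)
 =e^{-tx-2t^3/3}\Ai(x+t^2),\qquad
 g_t(x)=\frac{e^{-x^2/4t}}{\sqrt{4\pi t}} .
\end{equation}
These satisfy $g_r*\phi_t=\phi_{t-r}$ and $\phi_t''+2t\phi_t'=x\phi_t$. We write
\begin{equation}
\label{brace}
 \{r\}_{t,t'}=\int_{\Gamma_c}\frac{d\zeta}{2\pi i}\int_{\Gamma_c}
 \frac{d\omega}{2\pi i}\,
 \frac{\zeta-\omega}{2\zeta\omega(\zeta+\omega)}\,
 r(\zeta,\omega)E_t(\zeta;x)E_{t'}(\omega;y).
\end{equation}

The input from the literature is \cite[Theorem 1.4]{DY} together with
\cite[Theorem 1.16]{DSY}. For finitely many positions $\t>0$, the points
$(\t,H_k(\t))$ form a Pfaffian point process. When $0<\vp\leq\infty$ its
skew-symmetric kernel $K(\t,x;\t',y)$ can be written, with
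$\ell(\zeta)=1+\zeta/\vp$ and $0<c<\vp$, as
\begin{equation}
\label{K}
\begin{aligned}
 K_{11}&=\{\ell(\zeta)\ell(\omega)\}_{\t,\t'},\\
 K_{12}&=\Bigl\{\frac{\ell(\zeta)\,\omega}{\ell(-\omega)}\Bigr\}_{\t,-\t'}
         -1_{\t<\t'}\,g_{\t'-\t}(x-y),\\
 K_{22}&=\Bigl\{\frac{\zeta\omega}{\ell(-\zeta)\ell(-\omega)}\Bigr\}_{-\t,-\t'}
         +\bigl((1-\pa^2/\vp^2)^{-1}g'_{\t+\t'}\bigr)(x-y).
\end{aligned}
\end{equation}
To pass from \cite[Definition 1.7 and Theorem 1.16]{DSY} to (\ref{K}), shift the
heights by $\t^2$, translate and if necessary reflect the integration
variables, and multiply the two components by reciprocal factors. For finite
$\vp$, also move both contours of $K_{22}$ across the pole at $\vp$. The
residues cancel the first two single integrals printed there and move the third
to the imaginary axis. For $\vp\leq0$ we use the printed kernel only through
Lemma \ref{analytic} below.

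Throughout the article we fix
\begin{equation}
\label{data}
 0<\t_1<\cdots<\t_m,\qquad \xi_1,\dots,\xi_m\in\R,\qquad z_1,\dots,z_m\in(0,1].
\end{equation}
The indices $i,j$ run over $1,\dots,m$, and $a,b$ over $\pm1,\dots,\pm m$.
The mirror data are $\t_{-i}=-\t_i$, $\xi_{-i}=\xi_i$, $z_{-i}=z_i$.
With $\mathcal A_k$ the ordinary Airy line ensemble, define
\begin{equation}
 F_\vp(s)=\E\prod_i(1-z_i)^{\#\{k:\,H_k(\t_i)>s+\xi_i\}},\quad
 D(s)=\E\prod_a(1-z_a)^{\#\{k:\,\mathcal A_k(\t_a)-\t_a^2>s+\xi_a\}}.
\end{equation}
When all $z_i=1$, we have $F_\vp(s)=\P[H_1(\t_i)\leq s+\xi_i\text{ for all }i]$.
Derivatives in the $z_i$ at this point give the joint law of
$H_{k_1}(\t_1),\dots,H_{k_m}(\t_m)$.

$F_\vp$ is the Fredholm Pfaffian of $J-\sqrt zK\sqrt z$ on the half lines
$(s+\xi_i,\infty)$, where
$J=\bigl[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr]$.
Hence $F_\vp^2=\det(1-J^{-1}\sqrt zK\sqrt z)$ \cite[Section 8]{Ra}. Likewise
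$D=\det(1-\sqrt zK^{\Ai}\sqrt z)$, with the extended Airy kernel \cite{PS02,Jo}
\begin{equation}
\label{KAi}
 K^{\Ai}(\t,x;\t',y)=\int_0^\infty\phi_\t(x+u)\phi_{-\t'}(y+u)du
 -1_{\t<\t'}\,g_{\t'-\t}(x-y).
\end{equation}
Up to scale, $\sup_\t(\mathcal A_1(\t)-\t^2)$ has the law $F_{\rm GOE}$
\cite{Jo,CQR}. Therefore $D(s)>0$ for all $s$.

\begin{lemma}
\label{analytic}
For fixed $s$, $F_\vp(s)$ is a real analytic function of $\vp\in\R$.
\end{lemma}

\Prf
The contours in \cite[Definition 1.7]{DSY} depend on $\vp$ through $|\vp|$. By
Cauchy's theorem this may be replaced by any larger constant $\vp_0$, and the
Gaussian single integral may be taken on a vertical line. The entries are then
analytic in $\vp$ near $(-\vp_0,\vp_0)$. The contours belonging to first
components can be pushed arbitrarily far to the right. Thus, leaving the heat
kernel aside, there is $c_0$ such that for every $A$, on our half lines and
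locally uniformly in $\vp$,
\[
 K_{11}=O(e^{-Ax-Ay}),\qquad K_{12}=O(e^{-Ax+c_0y}),\qquad
 K_{22}=O(e^{c_0x+c_0y}).
\]
Choose $c_0<c_1<A_1<\cdots<c_m<A_m$. For $i<j$ the heat kernel is
$O(e^{-A_ix+c_jy})$. So each entry is bounded by a product of weights, namely
$e^{-A_ix}$ for the first component at $(\t_i,x)$ and $e^{c_ix}$ for the second.
By Hadamard's inequality the Pfaffian series converges locally uniformly in
$\vp$. \qed

\section{Scalar Kernel}
\label{scalar}
We call a function rapidly decreasing if it and its derivatives decay faster
than any exponential at $+\infty$. The bracket $\la\cdot,\cdot\ra$ is the
integral of a product over $y\in\R$, and a prime inside it means $\pa_y$.

\subsection{Brownian Motion with Obstacles}
Let $W$ be the Brownian motion with transition density $g$, and let
$\sigma_a(y)=1-z_a1_{y>\xi_a}$. For $t\leq\t_m$ and $t<\t_b$ respectively, set
\begin{align}
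 w(t,y;u)&=\E\Bigl[\phi_{\t_m}(W(\t_m)+u)\prod_{a:\,\t_a>t}\sigma_a(W(\t_a))
            \Bigm|W(t)=y\Bigr],\\
 G_b(t,y)&=\sqrt{z_b}\,g_{\t_b-t}(y-\xi_b)\,
   \E\Bigl[\prod_{a:\,t<\t_a<\t_b}\sigma_a(W(\t_a))
            \Bigm|W(t)=y,\ W(\t_b)=\xi_b\Bigr].
\end{align}
We shall use
\begin{equation}
\label{fnN}
 f_a(u)=\sqrt{z_a}\,w(\t_a,\xi_a;u),\qquad n_i(y)=G_i(0,y),\qquad
 N_{ab}=\begin{cases}\sqrt{z_a}\,G_b(\t_a,\xi_a),&a<b,\\0,&a\geq b.\end{cases}
\end{equation}
Note that $n_i$ and $N_{ab}$ are finite-dimensional Gaussian integrals. Put also
\[
 Z_u(y)=w(0,y;u),\qquad \Ai_u(y)=\Ai(y+u),\qquad k_u=\Ai_u-Z_u .
\]
Mirror symmetry gives
\begin{equation}
\label{mirror}
 N_{ab}=N_{-b,-a},\qquad f_{-i}(u)=\la n_i,Z_u\ra .
\end{equation}

Expand the product in $w$ and use $g_r*\phi_t=\phi_{t-r}$. The term with no
indicator is $\phi_t(y+u)$. Each other term contains some
$\phi_{\t_b}(W(\t_b)+u)$, $\t_b>t$, restricted to $W(\t_b)>\xi_b$. It follows that
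the $f_a$ are rapidly decreasing. It also follows that $k_u(y)$ and its
derivatives are $O(e^{-Au-A|y|})$ for every $A$ when $u$ is bounded below.
Moreover $\hat\phi_a(u)=\phi_{\t_a}(u+\xi_a)$ satisfies
$\log\hat\phi_a=-\frac23u^{3/2}-\t_au+O(\sqrt u)$. So for some $c>0$, as
$u\to\infty$,
\begin{equation}
\label{fasy}
 \hat\phi_b/\hat\phi_a=O(e^{-cu})\quad(b>a),\qquad
 f_a\sim\sqrt{z_a}\,\hat\phi_a .
\end{equation}

Let $T={\rm diag}(\t_a)$, $\Xi={\rm diag}(\xi_a)$ and $C=\Xi+2(TN-NT)$.
For a column vector $f=(f_a)$, let $\tilde f$ be the row vector with entries
$f_{-a}$.

\begin{lemma}
\begin{gather}
\label{dk}
 (\pa_u-\pa_y)Z_u=-(\pa_u-\pa_y)k_u=\sum_if_i(u)\,n_i,\\
\label{fode}
 f''+2Tf'=(u+C)f,\qquad \tilde f''-2\tilde f'T=\tilde f(u+C).
\end{gather}
\end{lemma}

\Prf
As $t$ decreases, $w$ evolves by $\pa_tw+\pa_y^2w=0$ and is multiplied by
$\sigma_b$ on passing $\t_b$. The function $G_b$ evolves in the same way from
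$\sqrt{z_b}\,\delta_{\xi_b}$. The operators $\pa_u-\pa_y$ and
$\pa_u^2+2t\pa_y-y-u$ annihilate $\phi_t(y+u)$ and commute with
$\pa_t+\pa_y^2$. They fail to commute with $\sigma_b$ only because
$\sigma_b'=-z_b\delta_{\xi_b}$. Hence
\[
 (\pa_u-\pa_y)w=\sum_{b:\,\t_b>t}G_bf_b,\qquad
 (\pa_u^2+2t\pa_y-y-u)w=-2\sum_{b:\,\t_b>t}\t_bG_bf_b .
\]
The first identity at $t=0$ is (\ref{dk}). Add $2t$ times the first to the
second and put $(t,y)=(\t_a,\xi_a)$. This gives the equation for $f$. The one
for $\tilde f$ follows by (\ref{mirror}). \qed

\subsection{Unfolding}
Let $0<\vp\leq\infty$ and $L=1-\pa/\vp$. For finite $\vp$ the inverse is
$L^{-1}\psi(y)=\vp\int_0^\infty e^{-\vp r}\psi(y+r)dr$, and for $\vp=\infty$ we
have $L=1$. A subscript on $L$ shows the variable on which it acts. Set
$\bar k_u=L_uL_y^{-1}k_u$ and
\begin{align}
\label{Y}
 Y(u,v)&=\la k_u,\Ai_v\ra+\la\Ai_u,k_v\ra-\la k_u,k_v\ra,\\
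\label{X}
 X_\vp(u,v)&=\la\bar k_u',\Ai_v\ra+\la\Ai_u',\bar k_v\ra
             -\la\bar k_u',\bar k_v\ra .
\end{align}
$Y$ is symmetric and rapidly decreasing in both variables, and $X_\vp$ is
antisymmetric. Let $\epsilon(u,v)=\frac12\sgn(u-v)$, and let
$\mathcal H_\pm=L^2((s,\infty),e^{\pm2\delta u}du)$ with $0<\delta<\vp$.

\begin{proposition}
\label{unfold}
For $0<\vp\leq\infty$, as determinants on $\mathcal H_-$,
\begin{equation}
 F_\vp(s)^2=\det(1-\epsilon X_\vp),\qquad D(s)=\det(1-Y).
\end{equation}
\end{proposition}

\Rem
By (\ref{mirror}) and (\ref{dk}),
\begin{equation}
\label{XY}
 X_\infty=\pa_uY+\sum_if_i\otimes f_{-i}.
\end{equation}
Adding the transpose, we get
\begin{equation}
\label{Yshift}
 (\pa_u+\pa_v)Y=-\sum_af_a\otimes f_{-a},\qquad
 Y(u,v)=\int_0^\infty\tilde f(v+r)f(u+r)\,dr .
\end{equation}

\Prf
Shift the heights by $s$, so that the kernels act on
$\Sigma=\{(i,x):x>\xi_i\}$. Define the kernels
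\begin{gather*}
 P(i,x;j,x')=1_{i<j}\sqrt{z_iz_j}\,g_{\t_j-\t_i}(x-x'),\qquad
 \Lambda(y;i,x)=\sqrt{z_i}\,g_{\t_i}(y-x),\\
 {\sf A}_0(i,x;u)=\sqrt{z_i}\,\phi_{\t_i}(x+u),\qquad
 {\sf B}_0(\cdot;u)=\Lambda^\T\Ai_u,\qquad Q_0=\Lambda^\T\Lambda,\\
 {\sf A}=L_u{\sf A}_0,\qquad
 {\sf B}(\cdot;u)=-\Lambda^\T(L^\T)^{-1}\Ai_u',\qquad
 Q=\Lambda^\T(L^\T L)^{-1}\pa\Lambda .
\end{gather*}
The fraction in (\ref{brace}) equals
$-\iint_{u,v>0}e^{-\zeta u-\omega v}\epsilon(u,v)\,du\,dv$. Therefore (\ref{K})
and (\ref{KAi}) become
\begin{align*}
 1-J^{-1}\sqrt zK\sqrt z&=
 \begin{bmatrix}1+P^\T&Q\\0&1+P\end{bmatrix}
 +\begin{bmatrix}-{\sf B}\\ {\sf A}\end{bmatrix}\epsilon
  \begin{bmatrix}{\sf A}^\T&{\sf B}^\T\end{bmatrix},\\
 1-\sqrt zK^{\Ai}\sqrt z&=
 \begin{bmatrix}1+P^\T&Q_0\\0&1+P\end{bmatrix}
 -\begin{bmatrix}{\sf B}_0\\ {\sf A}_0\end{bmatrix}
  \begin{bmatrix}{\sf A}_0^\T&{\sf B}_0^\T\end{bmatrix}.
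\end{align*}
In the second line the first block carries the mirror positions.

Conjugate the first block by $e^{-c_ix}$ and the second by $e^{c_ix}$, where
$0<c_1<\cdots<c_m$. Splitting each Gaussian into a convolution of two shows that
the entries of $P,P^\T,Q,Q_0$ are products of two Hilbert-Schmidt operators.
The kernels ${\sf A},{\sf A}_0,{\sf B}_0$ are rapidly decreasing in $x+u$. So is
${\sf B}$ if $\vp=\infty$, and otherwise ${\sf B}=O(e^{-\vp(x+u)})$. Thus the
columns are Hilbert-Schmidt on $\mathcal H_-$ and the rows are Hilbert-Schmidt
into $\mathcal H_+$. Also $\epsilon:\mathcal H_+\to\mathcal H_-$ is bounded.
Both operators are therefore trace class perturbations of the identity.

The triangular matrices have determinant one, as $P$ is nilpotent. Factor them
out and move the column to the right inside the determinant. With
${\sf G}=(1+P)^{-1}{\sf A}$ and ${\sf G}_0=(1+P)^{-1}{\sf A}_0$ we obtain
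\begin{align*}
 F_\vp^2&=\det\bigl(1-\epsilon({\sf G}^\T{\sf B}-{\sf B}^\T{\sf G}
          +{\sf G}^\T Q{\sf G})\bigr),\\
 D&=\det\bigl(1-({\sf G}_0^\T{\sf B}_0+{\sf B}_0^\T{\sf G}_0
          -{\sf G}_0^\T Q_0{\sf G}_0)\bigr).
\end{align*}
The expansion of the product in $w(0,y;u)$ says that
$\Lambda{\sf G}_0(\cdot;u)=k_u$, and so $\Lambda{\sf G}(\cdot;u)=L_uk_u$.
Substituting these and integrating by parts in $y$ gives (\ref{X}) and
(\ref{Y}). \qed

\section{Painlev\'e System}
\label{painleve}
\subsection{Nonlinear Equations}
We consider the following system for a vector $q=(q_a)$ and a matrix
$S=(S_{ab})$:
\begin{equation}
\label{sys}
 q''+2Tq'=(s+\Xi)q+2(\tilde qq)q-2(TS-ST)q,\qquad S'=-q\tilde q .
\end{equation}

\begin{proposition}
\label{ode}
The system (\ref{sys}) has exactly one solution with
$q_a\sim\sqrt{z_a}\,\phi_{\t_a}(s+\xi_a)$ and $S\to-N$ as $s\to+\infty$. This
solution is real analytic on all of $\R$, and
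\begin{equation}
\label{Dq}
 D(s)=\exp\Bigl(-2\int_s^\infty(x-s)\sum_iq_i(x)q_{-i}(x)\,dx\Bigr).
\end{equation}
\end{proposition}

\Rem
This is a variant of the result of \cite{TW03}, and the resolvent calculus below
is that of \cite{TW94}. We give the proof because we need the specific formula
$q=f^\sharp$ in it.

\Prf
Since $D(s)>0$, the operator $1-Y$ on $(s,\infty)$ is invertible. Its inverse
differs from the identity by a rapidly decreasing symmetric kernel. For bounded
smooth functions, with $\psi\chi$ integrable in the second formula, put
\[
 \psi^\sharp=\bigl((1-Y)^{-1}\psi\bigr)(s),\qquad
 [\psi,\chi]=\int_s^\infty\chi\,(1-Y)^{-1}\psi .
\]
Differentiating the integral equation for $(1-Y)^{-1}\psi$ with respect to its
endpoint gives $\pa_s(1-Y)^{-1}\psi=-\psi^\sharp(1-Y)^{-1}Y(\cdot,s)$. Hence
\begin{equation}
\label{r1}
 [\psi,\chi]'=-\psi^\sharp\chi^\sharp .
\end{equation}
One can instead translate $(s,\infty)$ to $(0,\infty)$ and differentiate the
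kernel by (\ref{Yshift}). This gives $(\log D)'=\sum_a[f_a,f_{-a}]$ and
\begin{equation}
\label{r2}
 (\psi^\sharp)'=(\psi')^\sharp-\sum_af_a^\sharp[f_{-a},\psi],\qquad
 [\psi,\chi]'=[\psi',\chi]+[\psi,\chi']-\sum_a[\psi,f_{-a}][f_a,\chi].
\end{equation}

Let $q=f^\sharp$, $p=(f')^\sharp$, and
\[
 R_{ab}=[f_a,f_{-b}],\qquad R^{(1)}_{ab}=[f_a',f_{-b}],\qquad
 R^{(2)}_{ab}=[f_a,f_{-b}'].
\]
By (\ref{r1}) we have $R'=-q\tilde q$, which proves (\ref{Dq}) for this $q$.
By (\ref{r2}) and (\ref{fode}),
\begin{equation}
\label{r3}
 p=q'+Rq,\qquad p'=-2Tp+Cq+(uf)^\sharp-R^{(1)}q,\qquad
 R^{(1)}+R^{(2)}=R^2-q\tilde q .
\end{equation}
Also by (\ref{fode}), the integrand in (\ref{Yshift}) becomes a total derivative
when multiplied by $u-v$. Thus
\[
 (u-v)Y(u,v)=\tilde f'(v)f(u)-\tilde f(v)f'(u)-2\tilde f(v)Tf(u).
\]
This is the kernel of $uY-Yu$. Since
$(1-Y)^{-1}u=u(1-Y)^{-1}-(1-Y)^{-1}(uY-Yu)(1-Y)^{-1}$, we get
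\[
 (uf)^\sharp=sq-R^{(2)}q+Rp+2RTq .
\]
Insert this in (\ref{r3}) and eliminate $p$. The result is
$q''+2Tq'=(s+C)q+2(\tilde qq)q-2(TR-RT)q$, which is (\ref{sys}) with $S=R-N$.
As $s\to\infty$, we have $R\to0$ and
$q_a-f_a(s)=o(\|f_a\|_{L^2(s,\infty)})=o(\hat\phi_a(s))$. So the boundary
conditions follow from (\ref{fasy}). The solution exists on all of $\R$, and it
is analytic because the system is polynomial.

For uniqueness, take any solution with these boundary conditions. Write
$q_a=\hat\phi_ay_a$ for large $s$, and let $\omega_a=\Ai(s+\xi_a+\t_a^2)^2$.
Then $(\omega_ay_a')'=\omega_a\eta_a$, where
\[
 \eta_a=2(\tilde qq)y_a-2\sum_b(\t_a-\t_b)\frac{\hat\phi_b}{\hat\phi_a}
 \Bigl(\int_s^\infty q_aq_{-b}-N_{ab}\Bigr)y_b .
\]
The integral is $O(\hat\phi_a\hat\phi_{-b})$, and $N_{ab}=0$ unless $b>a$. By
(\ref{fasy}), on bounded sets of $y$ both $\eta_a(s)$ and its Lipschitz constant
in the supremum norm are $O(e^{-cs})$. The limit of $\omega_ay_a'$ must vanish,
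since $y_a$ is bounded. Hence
\[
 y_a(s)=\sqrt{z_a}+\int_s^\infty\frac{dx}{\omega_a(x)}\int_x^\infty\omega_a\eta_a .
\]
As $\int_x^\infty\omega_a\leq\omega_a(x)$ for large $x$, the right side is a
contraction near $+\infty$. \qed

\subsection{Linear Problem}
With the solution just constructed, consider for $v=(v_0,(v_a))$ the equations
\begin{equation}
\label{lin}
 v_0'=\lambda v_0+\sum_aq_{-a}v_a,\qquad v_a'=q_av_0 .
\end{equation}
Since $q$ decays faster than any exponential, a solution is uniquely specified
by the limits of $e^{-\lambda s}v_0$ and $v_a$ at $+\infty$, and it is entire in
$\lambda$. Put
\begin{equation}
\label{muM}
 \mu_i=e^{\vp^3/3}\int e^{-\vp y}n_i(y)\,dy,\qquad
 M_{ij}=\iint_{y<y'}e^{\vp(y-y')}n_j(y)n_i(y')\,dy\,dy' .
\end{equation}
These are entire in $\vp$. We define $2m+1$ solutions by their limits:
\begin{equation}
\label{table}
\begin{array}{c|c|ccc}
 &\lambda&e^{-\lambda s}v_0&v_j&v_{-j}\\ \hline
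 \Phi^0&0&1&0&0\\
 \Phi^i&0&0&0&\delta_{ij}\\
 \Theta^i&-\vp&\mu_i&\delta_{ij}&M_{ij}
\end{array}
\end{equation}

Solutions of (\ref{lin}) arise from the resolvent. Indeed, by (\ref{r1}) and
(\ref{r2}), if $\psi'=\lambda\psi+\sum_a\kappa_af_{-a}$ with constants
$\kappa_a$, then
\begin{equation}
\label{dress}
 v_0=\psi^\sharp,\qquad v_a=\kappa_a-[f_a,\psi]
\end{equation}
is a solution. We also need the bilinear form
$B(v,\hat v)=v_0\hat v_0-\sum_av_a\hat v_{-a}$. For solutions with parameters
$\lambda$ and $\hat\lambda$ it satisfies
\begin{equation}
\label{Bder}
 B(v,\hat v)'=(\lambda+\hat\lambda)v_0\hat v_0 .
\end{equation}

\begin{lemma}
\label{iso}
Let $v^0,\dots,v^m$ solve (\ref{lin}) with $\lambda=0$. Suppose that
$B(v^0,v^0)=1$ and that $B$ vanishes on all other pairs of them. Fix a sign, and
let $d=\det(v^j_{\pm i})_{i,j=1}^m$ and $\hat d=\det(v^j_{\pm i})_{i,j=0}^m$.
If both tend to one at $+\infty$, then $\hat d=d$ on $\R$.
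\end{lemma}

\Prf
Where $d\neq0$, subtract from $v^0$ a combination of the $v^j$ so as to remove
its components $\pm1,\dots,\pm m$ of the chosen sign. The resulting vector $v$
has $v_0^2=B(v,v)=1$, and $\hat d=v_0d$. So $\hat d=d$ for large $s$, and then
for all $s$ by analyticity. \qed

\section{Model with Source at the Origin}
\label{source}
We now come to the main result. In the block matrix below, $i$ labels rows and
$j$ labels columns.

\begin{theorem}
\label{main}
Fix the data (\ref{data}), and let $D$ be given by (\ref{Dq}). For all
$\vp\in\R$ and $s\in\R$,
\begin{equation}
\label{Fmain}
 F_\vp(s)^2=D(s)\det
 \begin{bmatrix}
  \frac12(1+\Phi^0_0)&\frac12\Phi^j_0&\frac12\Theta^j_0\\[1mm]
  -B(\Theta^i,\Phi^0)&-B(\Theta^i,\Phi^j)&-\frac12B(\Theta^i,\Theta^j)\\[1mm]
  \Phi^0_i&\Phi^j_i&\Theta^j_i
 \end{bmatrix}.
\end{equation}
In the orthogonal case $\vp=0$ this reduces to
\begin{equation}
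\label{Forth}
 F_0(s)^2=D(s)\det\bigl(\Theta^j_i(s)\bigr)_{i,j=1}^m .
\end{equation}
\end{theorem}

\Rem
The determinant in (\ref{Fmain}) has size $2m+1$. Since $F_\vp\geq0$, the
formula determines $F_\vp$. The nonlinear system does not involve the source,
whose strength enters only through the linear problem.

\Prf
Both sides of (\ref{Fmain}) are analytic in $\vp$, the left one by Lemma
\ref{analytic}. We may therefore assume $\vp>0$.

We first compare $X_\vp$ with $Y$. Let
\[
 \bar n_i(y)=\int_y^\infty e^{\vp(y-y')}n_i(y')\,dy',\qquad
 U_i(u)=\la\bar n_i,Z_u\ra .
\]
Then $\bar n_i'=\vp\bar n_i-n_i$ and $M_{ij}=\la\bar n_i,n_j\ra$. By (\ref{dk}),
$\bar k_u=k_u+\sum_if_i(u)\bar n_i$. Inserting this in (\ref{X}),
\begin{equation}
\label{Xexp}
 X_\vp=X_\infty+\sum_if_i(u)\la\bar n_i',Z_v\ra+\sum_j\la Z_u',\bar n_j\ra f_j(v)
 -\sum_{i,j}f_i(u)f_j(v)\la\bar n_i',\bar n_j\ra .
\end{equation}
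The brackets converge because $\bar n_i$ decays exponentially in both
directions. They are
\[
 \la\bar n_i',Z_\cdot\ra=\vp U_i-f_{-i},\qquad
 \la Z_\cdot',\bar n_i\ra=U_i'-\sum_jM_{ij}f_j,\qquad
 \la\bar n_i',\bar n_j\ra=\tfrac12(M_{ij}-M_{ji}).
\]
The first follows from (\ref{mirror}) and the second from (\ref{dk}). For the
third, the left side is antisymmetric and equals
$\vp\la\bar n_i,\bar n_j\ra-M_{ji}$. The first two brackets are opposite by
integration by parts, so
\begin{equation}
\label{Uode}
 U_i'=-\vp U_i+f_{-i}+\sum_jM_{ij}f_j .
\end{equation}
Up to a rapidly decreasing term,
\[
 e^{\vp u}U_i(u)=\int dy\,e^{-\vp y}n_i(y)\int_{-\infty}^{y+u}e^{\vp x}\Ai(x)\,dx,
\]
which tends to $\mu_i$ as $u\to\infty$.

Put $\bar M=\frac12(M+M^\T)$, $V_i=\vp U_i-\sum_j\bar M_{ij}f_j$ and
$I_i(u)=-\int_u^\infty f_i$. By (\ref{XY}), formula (\ref{Xexp}) becomes
\[
 X_\vp=\pa_u(Y+\mathcal N),\qquad
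 \mathcal N=\sum_iI_i\otimes V_i+\sum_iU_i\otimes f_i .
\]
For $\psi$ vanishing at infinity, $\epsilon\psi'=\psi-\frac12\psi(s)$. Therefore
\begin{equation}
\label{rank}
 \epsilon X_\vp=Y+\mathcal N-\tfrac12\,1\otimes(Y+\mathcal N)(s,\cdot).
\end{equation}

By Proposition \ref{unfold}, $F_\vp^2/D$ is now a determinant of size $2m+1$.
Write
\[
 \psi=c+\sum_jx_jI_j+\sum_jy_jU_j .
\]
Then it is the determinant of the linear map
$(c,x,y)\mapsto(\check c,\check x,\check y)$, where
\[
 \check c=c+\tfrac12[(Y+\mathcal N)(s,\cdot),\psi],\qquad
 \check x_i=x_i-[V_i,\psi],\qquad \check y_i=y_i-[f_i,\psi].
\]
Since $[Y(s,\cdot),\psi]=\psi^\sharp-\psi(s)$, we have
\begin{equation}
\label{row0}
 \check c=\tfrac12(c+\psi^\sharp)
 -\tfrac12\sum_i\bigl(I_i(s)\check x_i+U_i(s)\check y_i\bigr).
\end{equation}

We next identify the entries. Apply (\ref{dress}) to the functions $1$, $I_i$
and $U_i$, using (\ref{Uode}) for the last. Their limits at $+\infty$ are those
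in (\ref{table}), so the resulting solutions are $\Phi^0$, $\Phi^i$ and
$\Theta^i$. With $\Phi=c\Phi^0+\sum_jx_j\Phi^j$ and $\Theta=\sum_jy_j\Theta^j$
we get
\begin{equation}
\label{rowy}
 \psi^\sharp=\Phi_0+\Theta_0,\qquad \check y_i=\Phi_i+\Theta_i .
\end{equation}
At $+\infty$, $B(\Theta^i,\Phi)\to-x_i$ and
$B(\Theta^i,\Theta^j)\to-2\bar M_{ij}$. Integrating (\ref{Bder}) and using
(\ref{r1}),
\[
 \vp\Bigl[U_i,\,c+\sum_jx_jI_j\Bigr]=B(\Theta^i,\Phi)+x_i,\qquad
 \vp[U_i,U_j]=\tfrac12B(\Theta^i,\Theta^j)+\bar M_{ij}.
\]
Consequently
\begin{equation}
\label{rowx}
 \check x_i=-B(\Theta^i,\Phi+\tfrac12\Theta)-\sum_j\bar M_{ij}\check y_j .
\end{equation}
Row operations remove the sums in (\ref{row0}) and (\ref{rowx}). What remains is
the matrix in (\ref{Fmain}).

Finally let $\vp=0$. Then $B$ is constant on our solutions, and
$M_{ij}+M_{ji}=\mu_i\mu_j$. Hence
\[
 B(\Theta^i,\Theta^j)=0,\qquad B(\Theta^i,\Phi^0)=\mu_i,\qquad
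 B(\Theta^i,\Phi^j)=-\delta_{ij}.
\]
By column operations replace $\Phi^0$ with $v^0=\Phi^0+\sum_j\mu_j\Phi^j$. The
middle rows become $(0,\delta_{ij},0)$, and can be deleted together with the
middle columns. By linearity in the first row the remaining determinant is
$\frac12(d+\hat d)$, in the notation of Lemma \ref{iso} with $v^j=\Theta^j$ and
the upper sign. The hypotheses of the lemma hold by (\ref{table}), and
(\ref{Forth}) follows. \qed

\section{Model without Source at the Origin}
\label{nosource}
In the symplectic case only the solutions $\Phi^j$ are needed.

\begin{theorem}
\label{symp}
For the data (\ref{data}) and all $s\in\R$,
\begin{equation}
\label{Fsymp}
 F_\infty(s)^2=D(s)\det\bigl(\Phi^j_{-i}(s)\bigr)_{i,j=1}^m .
\end{equation}
\end{theorem}

\Rem
With all $z_i=1$, formulas (\ref{Forth}) and (\ref{Fsymp}) represent the two
families of multi-point laws of \cite{SI} at positive $\t_i$. The scaled height
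there is $H_1(\t)+\t^2$.

\Prf
By (\ref{XY}), formula (\ref{rank}) holds with
$\mathcal N=\sum_iI_i\otimes f_{-i}$. Repeat the preceding computation without
the variables $y_j$. By (\ref{dress}),
$\check x_i=x_i-[f_{-i},\psi]=\Phi_{-i}$. After row operations
$\check c$ becomes $\frac12(c+\Phi_0)$. So $F_\infty^2/D=\frac12(d+\hat d)$,
where we take $\Phi^0,\dots,\Phi^m$ and the lower sign in Lemma \ref{iso}.
The lemma gives (\ref{Fsymp}). \qed

\section{Single Position}
\label{single}
For one position the square root can be taken explicitly. Let $m=1$, $\t_1=\t$,
$\xi_1=0$ and $z_1=1$, and abbreviate the indices $\pm1$ to $\pm$. Since
$N_{-+}=g_{2\t}(0)$, the system (\ref{sys}) with its boundary conditions is
(\ref{sys1}).

Let $(\alpha,\beta)$ and $(\alpha_*,\beta_*)$ be the solutions of (\ref{spin})
with limits $(1,0)$ and $(\frac12,1)$ at $+\infty$. The solution
$\theta=\Theta^1$ is specified by
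\begin{gather*}
 \theta_0'=-\vp\theta_0+q_-\theta_++q_+\theta_-,\qquad
 \theta_\pm'=q_\pm\theta_0,\\
 (e^{\vp s}\theta_0,\theta_+,\theta_-)\to
 \Bigl(e^{\vp^3/3+\t\vp^2},\,1,\,
 \tfrac12e^{2\t\vp^2}{\rm erfc}(\vp\sqrt{2\t})\Bigr).
\end{gather*}

\begin{theorem}
\label{one}
For $\t>0$ and $s\in\R$,
\begin{equation}
\label{Fone}
 \P[H_1(\t)\leq s]=\exp\Bigl(-\int_s^\infty(x-s)q_+q_-\,dx\Bigr)\times
 \begin{cases}
  \alpha\theta_+-\frac12\beta\theta_0,&\vp\in\R,\\
  \beta_*,&\vp=0,\\
  \alpha,&\vp=\infty .
 \end{cases}
\end{equation}
These distribution functions are strictly positive and real analytic on $\R$.
\end{theorem}

\Rem
As $\t\to0$, (\ref{fnN}) gives $f_+\to\Ai$ and $f_-\to\frac12\Ai$, and $Y$ tends
to the Airy kernel. Hence $q_+\to q$ and $q_-\to\frac12q$, with $q$ as in
(\ref{TW}). Then $\alpha\to\cosh(\frac12\int_s^\infty q)$ and
$\beta_*\to\exp(-\frac12\int_s^\infty q)$, so we recover the formulas of Tracy
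and Widom. In the same limit $\theta_-=\frac12\theta_+$, and the equations for
$\theta$ become the $2\times2$ linear problem of Painlev\'e II used in
\cite{BR}.

\Prf
Let $(\hat\alpha,\hat\beta)$ solve (\ref{spin}) with limit $(0,1)$, so that
$\alpha\hat\beta-\hat\alpha\beta=1$. List components in the order $0,+,-$.
Differentiating and comparing limits with (\ref{table}), we find
\[
 \Phi^1=(\alpha\beta,\tfrac12\beta^2,\alpha^2),\qquad
 \Phi^0=(\alpha\hat\beta+\hat\alpha\beta,\beta\hat\beta,2\alpha\hat\alpha),\qquad
 \Theta^1|_{\vp=0}=(2\alpha_*\beta_*,\beta_*^2,2\alpha_*^2).
\]
Thus (\ref{Fsymp}) and (\ref{Forth}) read $F_\infty^2=D\alpha^2$ and
$F_0^2=D\beta_*^2$.

In (\ref{Fmain}) the first row is
$(\alpha\hat\beta,\frac12\alpha\beta,\frac12\theta_0)$ and the last is
$(\beta\hat\beta,\frac12\beta^2,\theta_+)$. Away from the isolated zeros of
$\beta$, subtract $2\hat\beta/\beta$ times the second column from the first.
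Since $\Phi^0-(2\hat\beta/\beta)\Phi^1=(-1,0,-2\alpha/\beta)$, the first column
becomes $(0,\theta_0-2\alpha\theta_+/\beta,0)^\T$. The determinant is therefore
$(\alpha\theta_+-\frac12\beta\theta_0)^2$.

In each case $F_\vp=\sqrt D\,|\chi|$, where $\chi$ is the last factor in
(\ref{Fone}). This factor is analytic and tends to one at $+\infty$. If it
vanished at $s_0$, then by monotonicity $F_\vp$ would vanish on
$(-\infty,s_0]$, and $\chi$ would vanish identically. Hence $\chi>0$. \qed

\section{Discussions}
The system (\ref{sys}) is of Painlev\'e type in the sense of isomonodromic
deformations. Direct differentiation, using $S_{ab}=S_{-b,-a}$, shows that it
makes (\ref{lin}) compatible with
\[
 \pa_\lambda v=
 \begin{bmatrix}
  -\lambda^2+s+\tilde qq&-\lambda\tilde q-\tilde q'+2\tilde qT\\
  -\lambda q+q'+2Tq&-2\lambda T-\Xi-q\tilde q+2(TS-ST)
 \end{bmatrix}v .
\]
For one position, differentiation also verifies the identities
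\begin{align*}
 q_-q_+'-q_-'q_++2\t q_+q_-&=4\t\rho_+\rho_-,\\
 q_+'q_-'-sq_+q_--2q_+^2q_-^2+2\t(\rho_+q_-^2-\rho_-q_+^2)
 &=\int_s^\infty q_+q_- .
\end{align*}
The first, together with the symmetry
$(q_\pm,\rho_\pm)\to(\kappa^{\pm1}q_\pm,\kappa^{\pm2}\rho_\pm)$, lowers the order
of (\ref{sys1}) from six to four. The second generalizes the Hamiltonian
identity for Painlev\'e II.

The numerical question raised in \cite{SI} is thus reduced to integrating
ordinary differential equations with explicit data at $+\infty$. We have not
carried out this computation. Nor have we solved the connection problem at
$s\to-\infty$, which would give the lower tails. Our theorems are restricted to
the droplet. It is natural to ask whether the same finite rank relation with
the whole line holds for the formulas of \cite{Zh,CZ} when the initial data
consist of finitely many droplets.

\section{Conclusion}
We have represented the limiting equal-time laws of the half-space PNG droplet,
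at finitely many distinct positions off the wall, by ordinary differential
equations. The main results are (\ref{Fmain}) for a finite boundary parameter
and (\ref{Fsymp}) for the symplectic case. One nonlinear system, that of the
Airy process at the given positions and their mirror images, serves for every
boundary parameter. For a single position the result is (\ref{Fone}), which
extends the Tracy-Widom formulas to the orthogonal and symplectic to unitary
transitions.

\end{document}
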